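# Exactly Truthful Revenue Optimization against Strategic Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a seller can learn prices from a strategic buyer who never has a reason to lie. The buyer has i.i.d. valuations in $[0,1]$ and discounts geometrically with a private factor $\gamma\le\gamma_0<1$. The seller knows $\gamma_0$ and the horizon $T$, commits to her algorithm, and asks once for $\gamma$. Under our posted-price algorithm, it is exactly optimal to answer correctly and then buy whenever the price is below one's valuation. With $\tau=1/(1-\gamma_0)$, the regret against the best fixed price is $O(T^{2/3}\log^{1/3}T+\tau)$ for arbitrary distributions, and can be made $O(\sqrt{T\log T}+\tau)$ for revenue curves with a quadratic peak.

The method is general. Any learning algorithm over $K$ standard dominant-strategy auctions with $n$ such buyers can be converted into one for which truthfulness is an exact equilibrium, at an additive cost of $O(K\tau(n+\log KT))$.

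The initial question cannot be dropped. Without it, pricing that is truthful for every $\gamma$ in a set $\Gamma$ has regret $\Omega(\min\{T,\sum_{\gamma\in\Gamma}1/(1-\gamma)\})$. This term is tight for finite $\Gamma$, and is linear in $T$ for infinite $\Gamma$.

## 1 Introduction

An advertising exchange meets the same buyers many times a day and uses their past behavior to set its prices. A buyer who understands this may turn down a profitable offer in order to obtain better offers later. The seller's data then reflect the buyer's strategy as well as his demand.

The usual remedy is to limit the gain from lying and to design an algorithm that tolerates the remaining lies. This leaves the buyer with a large Markov decision process to solve. Mohri and Muñoz Medina (2015) argued that solving it is unrealistic. They introduced $\epsilon$-strategic buyers, who stop optimizing when little remains to be gained, and designed a version of UCB that withstands their lies. They asked whether their dependence on the discount factor is the right one. They also suggested that algorithms for truthful buyers could be made robust in general, in particular for second-price auctions with reserve.

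In this paper, we ask whether the seller can remove the buyer's optimization problem altogether. Can she learn while keeping truthful behavior *exactly* optimal? At first sight she cannot. A buyer whose valuation is just above the price loses almost nothing by rejecting it, so any effect of a rejection on his future surplus changes his optimal threshold. Delays and noise make this effect small, but do not make it zero.

Two ideas resolve the difficulty. First, the buyer weighs future prices by $\gamma^t$, whereas the seller weighs them equally. The seller can thus precede a permanent price cut by a brief rise that cancels it exactly for the buyer, whatever his value distribution. Second, although this requires $\gamma$, the seller can ask for it. If the cancellation holds to second order around the reported value, a false report creates only a quadratically small opportunity for manipulation, and a quadratic scoring rule outweighs it.

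Our results assume geometric discounting, valuations that are i.i.d. across rounds, and a seller who commits to her algorithm and knows $T$. Let $\gamma_0<1$ be a known bound on the discount factors and let $\tau=1/(1-\gamma_0)$.

1. **A general reduction.** Consider any algorithm that chooses among $K$ auctions for $n$ buyers, where the auctions are dominant-strategy truthful, individually rational and pay no subsidies. With one report per buyer, truthfulness can be made an exact equilibrium at an additive cost of $O(K\tau(n+\log KT))$. The algorithm need not tolerate lies. The leading factor $K$ disappears if it tolerates delayed feedback (Theorem 1). For second-price auctions with reserve and observed bids, this gives regret $O(\sqrt{T\log T}+\tau(n+\log T))$.

2. **Pricing with optimal dependence on $\tau$.** For one buyer, one report and prices in $[0,1]$, exact truthfulness adds only $O(\tau)$ to the classical regret bounds for non-strategic buyers (Theorem 3). Every truthful algorithm must pay $\Omega(\min\{T,\tau\})$.

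3. **The cost of not asking.** Without a report, truthful pricing for a set $\Gamma$ of possible discount factors costs the *sum* of their horizons $1/(1-\gamma)$, capped at $T$. For $\Gamma=(0,\gamma_0]$ with $2\le\tau\le T$, even keeping the gain from a lie below a small $\epsilon$ costs $\Omega(\min\{T,\tau\log(1/\epsilon)\})$ (Theorem 4).

The lower bounds concern truthful and nearly truthful algorithms. They do not restrict algorithms that deliberately induce other behavior.

Section 2 reviews related work and Section 3 gives the model. Section 4 establishes the incentive properties. We analyze regret for finite sets of auctions in Section 5 and for continuous prices in Section 6. Section 7 contains the lower bounds.

## 2 Previous work

For non-strategic buyers with i.i.d. valuations, Kleinberg and Leighton (2003) proved regret $O(\sqrt{T\log T})$ when the revenue curve has a quadratic peak and $O(T^{2/3}\log^{1/3}T)$ in general. Their corresponding lower bounds are $\Omega(\sqrt T)$ and $\Omega(T^{2/3})$.

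Amin et al. (2013) introduced the discounting strategic buyer and showed that regret of the order of his horizon is unavoidable. Fixed valuations were studied further by Mohri and Muñoz Medina (2014) and Drutsa (2017), and by Zuo (2026), who obtains regret $O(\tau)$ using menus. For random valuations and smooth demand, Mohri and Muñoz Medina (2015) obtained $\widetilde O(\sqrt T+\tau T^{1/4})$ against $\epsilon$-strategic buyers. Haghtalab et al. (2022) obtained $\widetilde O(\sqrt T+\tau)$ against fully strategic ones. Their general reduction uses delays to induce approximate best responses, so each application needs a learner that is robust to such responses. Liu et al. (2018) and Abernethy et al. (2019) obtain approximate incentive guarantees from differential privacy.

The closest exact guarantee we know is that of Huh and Kandasamy (2024). For discrete types and full feedback, they make truthfulness an equilibrium with regret $O((\log K+1/\beta)\sqrt{\tau T})$. Here $\beta$ is the smallest loss that an auxiliary mechanism inflicts on a misreport. They allow arbitrary type sequences, which we do not. However, $\beta=0$ for valuations ranging over an interval, and their dependence on $\tau$ is multiplicative.

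The revelation principle does not answer our question either. It would have the buyer report his beliefs and valuations, and have the seller solve his decision process and lie on his behalf. The outcome would not be that of truthfully played auctions.

We use several existing ideas. Quotas as an incentive device were studied by Jackson and Sonnenschein (2007), and quotas on *discounted* frequencies by Frankel (2016). Our balance condition is such a quota, imposed on the seller's own choices. The scoring rule is that of Brier (1950). We also use successive elimination (Even-Dar et al., 2006) and the queues of Joulani et al. (2013). Lemma 2 is in the spirit of classical growth inequalities for rational functions and exponential sums (Borwein and Erdélyi, 1995). Our lower bound parallels the limits that non-minimum phase zeros place on tracking in control theory (Qiu and Davison, 1993).

## 3 Setup

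### 3.1 Scenario

A seller and $n$ buyers interact for $T$ rounds. At round $t$, the seller announces an auction $p_t$ from a set $\mathcal P$. A profile of valuations $v_t$ is drawn from an unknown distribution $\mathcal D$, independently of $p_t$ and of the past. Its coordinates may be correlated. Each buyer sees his own valuation and acts. The seller observes feedback generated by the auction and the actions, which includes her revenue $r_t\in[0,1]$. The buyers' surpluses are bounded.

In every auction, each buyer has a *truthful* action, determined by his valuation, that is dominant when the auction is played once. Any other action is a *lie*. The main example has $n=1$, a valuation and a posted price in $[0,1]$, and the truthful action of buying when the valuation is at least the price. An auction may begin with a public random draw, such as a random price.

Let $\mu_p$ be the expected revenue of auction $p$ under truthful play, and let $s_i(p)$ be the expected surplus of buyer $i$. We assume that the seller can also withhold the goods, or offer them free to a single buyer $i$. A buyer who is offered nothing has surplus zero. A free offer gives buyer $i$ an expected surplus $g_i$, and we assume

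$$0\le s_i(p)\le g_i\qquad\text{for all }p\in\mathcal P.$$

This holds for individually rational auctions with nonnegative payments, when valuations are monotone and there are no externalities. With posted prices, the two extra options are the prices $1$ and $0$.

Write $\mu^*=\sup_p\mu_p$ and $\Delta_p=\mu^*-\mu_p$. The strategic regret is

$$\mathrm{Reg}_T=T\mu^*-\mathbb E\Big[\sum_{t=1}^T r_t\Big].$$

### 3.2 Truthful algorithms

Buyer $i$ has a private discount factor $\gamma_i$ in a known set $\Gamma\subseteq(0,1)$. He knows the seller's algorithm and maximizes the expected sum of his surpluses, with weight $\gamma_i^{t-1}$ on round $t$. We write $T_\gamma=1/(1-\gamma)$. For a set or list $Z$ of discount factors, we write $H(Z)=\sum_{\zeta\in Z}T_\zeta$.

A *plain* algorithm receives nothing from the buyers except their actions. In an algorithm *with reports*, each buyer also sends one number $\widehat\gamma_i\in\Gamma$ before any valuation is drawn. The truthful strategy reports $\gamma_i$ if asked, and never lies.

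**Definition 1.** *An algorithm is* truthful on $\Gamma$ *if the following holds for every $\mathcal D$, all $\gamma_1,\dots,\gamma_n\in\Gamma$, and every buyer whose opponents are truthful. The truthful strategy maximizes his expected discounted surplus. Moreover, provided any reports were correct, truthful actions maximize his remaining surplus after every history.*

For one buyer, the truthful action thus solves the Bellman equations. For several buyers, truthfulness is an equilibrium. The same strategy is optimal for every $\mathcal D$, so it is also optimal under any prior over $\mathcal D$. Unless stated otherwise, regret is evaluated under truthful play.

Our upper bounds cover two cases at once.

- **Plain case.** The set $\Gamma$ is finite and $\gamma_0=\max\Gamma$. We let $Z$ list its elements and put $H=H(\Gamma)$.
- **Report case.** We have $\Gamma=(0,\gamma_0]$. We let $Z$ list each of the $n$ reports twice and put $H=2nT_{\gamma_0}$.

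In both cases $\tau=T_{\gamma_0}\le H$ and $H(Z)\le H$. Let $m=\lceil\tau\rceil$. For the upper bounds we assume $T>2m$, since otherwise an algorithm that ignores the buyers has regret $O(\tau)$.

## 4 Balanced algorithms

Let $\mathcal P$ contain $K$ auctions and let $u$ be the uniform distribution on it. Denote by $x_t$ the distribution from which the seller draws $p_t$, given everything that happened before round $t$. We extend $s_i$ linearly to vectors indexed by $\mathcal P$. A polynomial *vanishes on $Z$* if it is divisible by $\prod_{\zeta\in Z}(z-\zeta)$.

**Definition 2.** *An algorithm is* balanced after round $t_0$ *if, on every path of play,*

$$x_t=u+\sum_{k:\,t_k\le t}\sigma_{k,t-t_k}\,\xi_k\qquad(t_0<t\le T).\tag{1}$$

*Here $t_0<t_1<t_2<\cdots\le T$, each $\xi_k$ is a difference of two distributions on $\mathcal P$, and each polynomial*

$$Q_k(z)=\sum_{j=0}^{T-t_k}\sigma_{k,j}z^j$$

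*has coefficients in $[-1,1]$ and vanishes on $Z$. For $k\ge1$, the objects $t_k$, $\xi_k$ and $Q_k$ may depend on the path.*

Thus $\xi_k$ is a change that the seller decides to make at round $t_k$, and the coefficients of $Q_k$ describe how she phases it in.

Fix a buyer $i$ with discount factor $\gamma$. Let $L_t\ge0$ be the surplus he gives up within round $t$ by not taking the truthful action.

**Lemma 1.** *Suppose the algorithm is balanced after round $t_0$ and the other buyers are truthful. Under any strategy, the expected discounted surplus of buyer $i$ from rounds $t>t_0$ is*

$$s_i(u)\sum_{t>t_0}\gamma^{t-1}+\mathbb E\Big[\sum_k\gamma^{t_k-1}Q_k(\gamma)\,s_i(\xi_k)\Big]-\mathbb E\Big[\sum_{t>t_0}\gamma^{t-1}L_t\Big].\tag{2}$$

*If $\gamma\in Z$, truthful actions are optimal after every history of at least $t_0$ rounds.*

*Proof.* His surplus at round $t$ is what the truthful action would give at $(p_t,v_t)$, minus $L_t$. Since $v_t$ is independent of $p_t$ and of the past, the first quantity has conditional mean $s_i(x_t)$ under any strategy. Multiplying by $\gamma^{t-1}$, summing and substituting (1) gives (2).

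If $\gamma\in Z$, then $\sum_{t>t_0}\gamma^{t-1}x_t=u\sum_{t>t_0}\gamma^{t-1}$ on every path. When the buyer acts at round $t$, the terms up to $t$ are already fixed. The sum of the later terms is therefore fixed too. His current and future actions affect his expected surplus only through the losses $L_t,\dots,L_T$. □

In the plain case, an algorithm balanced after round $0$ is therefore truthful. In the report case, we must also make the correct report optimal. We do so with an *opening* of $2m$ rounds. Let $y_i=\widehat\gamma_i^{\,m}$.

- In each of rounds $1,\dots,m$, buyer $i$ receives a free offer with probability $(1-y_i^2/2)/n$.
- In each of rounds $m+1,\dots,2m$, he receives one with probability $y_i/n$.

With the remaining probability, the goods are withheld. The seller ignores all actions taken during the opening.

**Proposition 1.** *In the report case, suppose an algorithm runs the opening, is balanced after round $2m$, and satisfies on every path*

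$$\sum_k\gamma_0^{\,t_k-1-2m}\le\frac1{256n}.\tag{3}$$

*Then it is truthful on $(0,\gamma_0]$. More precisely, let buyer $i$ have factor $\gamma$, report $\widehat\gamma$, and face truthful opponents. His expected discounted surplus is below that of the truthful strategy by at least*

$$\frac{g_iT_\gamma\gamma^{2m}\theta^2}{32n}+\mathbb E\Big[\sum_{t=1}^T\gamma^{t-1}L_t\Big],\qquad\text{where }\theta=\min\{1,m|\widehat\gamma-\gamma|\}.\tag{4}$$

*Proof.* Let $\rho=|\widehat\gamma-\gamma|$ and $y=\widehat\gamma^{\,m}$. We compare the loss in the opening with the later gain.

Let $A=\sum_{j<m}\gamma^j$. Since $\gamma^m\le1/e$, we have $A\ge T_\gamma/2$. Apart from the losses $L_t$, the opening is worth

$$\frac{g_iA}{n}\Big(1-\frac{y^2}2+\gamma^my\Big)=\frac{g_iA}{n}\Big(1+\frac{\gamma^{2m}}2-\frac{(y-\gamma^m)^2}2\Big).$$

If $\widehat\gamma\ge\gamma$, then $y/\gamma^m\ge1+m\rho$. Otherwise $y/\gamma^m\le e^{-m\rho}\le1-\theta/2$. In both cases $|y-\gamma^m|\ge\gamma^m\theta/2$. The report therefore costs at least $g_iT_\gamma\gamma^{2m}\theta^2/(16n)$ in the opening.

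Next, we claim that $|Q_k(\gamma)|\le8T_\gamma\theta^2$. If $T_\gamma\rho>1/2$, then $\theta\ge1/2$, and the claim follows from $|Q_k(\gamma)|\le T_\gamma$. Otherwise, every $z$ between $\gamma$ and $\widehat\gamma$ satisfies $1-z\ge(1-\gamma)/2$, so

$$|Q_k''(z)|\le\frac{2}{(1-z)^3}\le16T_\gamma^3.$$

Since $Q_k$ has a double zero at $\widehat\gamma$, Taylor's theorem gives $|Q_k(\gamma)|\le8T_\gamma^3\rho^2\le8T_\gamma\theta^2$.

We also have $|s_i(\xi_k)|\le g_i$. By (3), the middle term of (2) is therefore at most $g_iT_\gamma\gamma^{2m}\theta^2/(32n)$, and it is zero for a correct report. The first term of (2) does not depend on the strategy. This proves (4).

After a correct report, optimality at every history follows from Lemma 1, since actions in the opening are ignored. □

It remains to show that balance allows the seller to make permanent changes. The next lemma is proved in Appendix A.

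**Lemma 2.** *Let $Z$ be a finite list in $(0,\gamma_0]$, let $\lambda\ge1$, and let $d\ge16H(Z)+3\tau\lambda$ be an integer. For every $M\ge1$, there is a real polynomial $\sum_{j<M}\sigma_jz^j$ that vanishes on $Z$ and satisfies*

$$|\sigma_j|\le e^{-\lambda}\quad(j<\min\{d,M\}),\qquad\sigma_j=1\quad(d\le j<M).$$

We call $\sigma$ a *$(d,\lambda)$-switch*. A switch started at round $t$ always has $M=T-t+1$, and can be found by linear programming. For $Z=(\gamma)$ and $M>d$, one can take $\sigma_j=-(\gamma^d-\gamma^M)/(1-\gamma^d)$ for $j<d$. This is the brief move in the opposite direction described in the introduction.

## 5 Regret analysis

We first give the general reduction. Let $\mathcal A$ be any algorithm for choosing auctions from $\mathcal P$. Let $R_T(\mathcal A)$ be its regret under $\mathcal D$ when the buyers are non-strategic. Call $\mathcal A$ *$d$-delayed* if its $j$th choice uses feedback only from its first $j-d-1$ choices.

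**Theorem 1.** *In either case of Section 3.2, let $d=\lceil16H+3\tau\log(KT^3)\rceil$. From black-box access to $\mathcal A$, one can construct an algorithm that is truthful on $\Gamma$ and satisfies, for every $\mathcal D$,*

$$\mathrm{Reg}_T\le R_T(\mathcal A)+2d+1+(d+1)\sum_{p\in\mathcal P}\Delta_p.$$

*If $\mathcal A$ is $d$-delayed, the last term can be omitted.*

*Proof.* Suppose first that $\mathcal A$ is $d$-delayed. Put $t_*=0$ in the plain case and $t_*=2m+\lceil\tau\log(256n\tau)\rceil$ in the report case. Then $t_*\le d$, because $\tau\le T$. Let $t_j=t_*+j$, $\alpha=T^{-2}$ and $\lambda=\log(KT^3)$.

The seller aims to run the $j$th choice $c_j$ of $\mathcal A$ at round $t_j+d$. Because of the delay, she can compute $c_j$ before round $t_j$. With $\mathbf 1_p$ denoting the point mass at $p$, define

$$q_0=u,\qquad q_j=(1-\alpha)\mathbf 1_{c_j}+\alpha u,\qquad\xi_j=q_j-q_{j-1}.$$

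After the opening, if there is one, she draws auctions according to (1), starting a $(d,\lambda)$-switch at each $t_j\le T$. If the auction drawn at some round $t_j+d$ differs from $c_j$, she stops consulting $\mathcal A$ and sets all choices not yet computed equal to the last one.

These are valid distributions. At round $t$, the completed switches telescope, so that

$$x_t=q_j+\sum_{k:\,0\le t-t_k<d}\sigma_{k,t-t_k}\xi_k,\qquad j=\max\{0,t-t_*-d\}.$$

The coordinates of the last sum add up to zero, and each has absolute value at most $Te^{-\lambda}=\alpha/K$. Thus $x_t$ is a distribution, and for $j\ge1$ it gives $c_j$ probability at least $1-\alpha$.

The algorithm is balanced by construction. In the report case, the sum in (3) is at most $\tau\gamma_0^{t_*-2m}\le1/(256n)$. Truthfulness follows from Lemma 1 and Proposition 1.

Now couple the play with an ideal run of $\mathcal A$ whose $j$th choice faces the valuations $v_{t_j+d}$. The two agree except with probability at most $T\alpha=1/T$. Gaps are nonnegative, so an initial segment of the ideal run has regret at most $R_T(\mathcal A)$. The first $t_*+d$ rounds cost at most $2d$, and a disagreement costs at most $1$ in expectation. This proves the delayed case.

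For general $\mathcal A$, we build a $d$-delayed algorithm using the queues of Joulani et al. (2013). Store the feedback from each auction in its own queue, and call an entry usable once it is more than $d$ steps old. At each step, answer the requests of $\mathcal A$ with the oldest unused usable entries, until it requests an auction that has none. Then choose that auction.

The successive entries of each queue can be modeled as an i.i.d. sequence, independently across queues. Since $\mathcal A$ reads them in order, its simulated run is an initial segment of an ordinary run of length $T$. An auction is chosen only when all its usable entries have been read. It is therefore chosen at most $d+1$ more times than in that ordinary run. The regret increases by at most $(d+1)\sum_p\Delta_p$. □

**Corollary 1.** *Consider second-price auctions with a common reserve, $n$ buyers with valuations in $[0,1]$, and observed bids. There is an algorithm with reports that is truthful on $(0,\gamma_0]$ and has regret $O(\sqrt{T\log T}+\tau(n+\log T))$ against the best reserve in $[0,1]$.*

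*Proof.* Rounding the reserve down to a multiple of $1/T$ loses at most $1/T$ per round, so take $K=T+1$. At step $j>d+1$, let $\mathcal A$ choose the empirically best reserve on the first $j-d-1$ bid profiles. By Hoeffding's inequality, its expected gap is $O(\sqrt{\log K/(j-d-1)})$. Thus $\mathcal A$ is $d$-delayed and $R_T(\mathcal A)=O(d+\sqrt{T\log T})$. Apply Theorem 1. □

We now define a *balanced elimination* algorithm, B-Elim, which observes only revenue and whose incentive cost does not grow with $T$. In the report case, it runs the opening and then draws from $u$ for $\lceil\tau\log(512n)\rceil$ rounds. In the plain case it skips these steps.

Let $\ell=\lceil3\log(2KT^2)\rceil$ and $A_1=\mathcal P$, and let $q_k$ be uniform on $A_k$. For $k=1,2,\dots$, until the horizon is reached, the algorithm does the following.

1. **Sample.** Draw from $q_k$ for $|A_k|4^k\ell$ rounds. Let $\widehat\mu_p$ be the revenue collected from $p$ in these rounds, divided by $4^k\ell$.
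2. **Eliminate.** Set $A_{k+1}=\{p\in A_k:\widehat\mu_p\ge\max_{p'\in A_k}\widehat\mu_{p'}-3\cdot2^{-k}\}$.
3. **Switch.** Let $\lambda_k=1+\log(|A_k|/|A_{k+1}|)$ and $d_k=\lceil16H+3\tau\lambda_k\rceil$. Start a $(d_k,\lambda_k)$-switch $\sigma$ at the next round $t_k$. For $0\le j<d_k$, draw at round $t_k+j$ from $q_k+\sigma_j(q_{k+1}-q_k)$.

The vectors in step 3 are distributions, because $|\sigma_j|\le e^{-\lambda_k}$ and $|q_{k+1}-q_k|\le(|A_k|/|A_{k+1}|)\,q_k$ in every coordinate.

Let $N(\delta)$ be the number of auctions with $\Delta_p\le\delta$, and define

$$\Lambda=\sum_{k\ge1}2^{-k}\log\frac{K}{N(2^{-k})}\le\log K.$$

**Theorem 2.** *In either case of Section 3.2, B-Elim is truthful on $\Gamma$. For every $\mathcal D$ and every $\delta\ge0$,*

$$\mathrm{Reg}_T\le\sum_{p:\,\Delta_p>\delta}\frac{134\,\ell}{\Delta_p}+T\delta+210H+30\tau\Lambda.\tag{5}$$

*Proof.* The algorithm has the form (1) with $\xi_k=q_{k+1}-q_k$. In the report case, the first term of (3) is at most $1/(512n)$, and successive $t_k$ are at least $3\tau$ apart. Hence (3) holds. Truthfulness follows from Lemma 1 and Proposition 1.

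Condition on the history before a sampling step that fits within the horizon. For $p\in A_k$, the estimate $\widehat\mu_p$ averages $|A_k|4^k\ell$ independent copies of $|A_k|r_t\mathbb 1_{p_t=p}$. This variable lies in $[0,|A_k|]$, has mean $\mu_p$, and has variance at most $|A_k|$. Bernstein's inequality gives

$$\Pr\big(|\widehat\mu_p-\mu_p|>2^{-k}\big)\le2e^{-\ell/3}\le\frac1{KT^2}.$$

So, with probability at least $1-1/T$, every estimate is within $2^{-k}$ of its mean. On this event, induction on $k$ gives two facts. First, every $p$ with $\Delta_p\le2^{-k}$ belongs to $A_{k+1}$. In particular, an optimal auction is never removed. Second, by comparison with that auction, every $p\in A_{k+1}$ has $\Delta_p\le5\cdot2^{-k}$. Thus $\Delta_p\le10\cdot2^{-k}$ on $A_k$, for all $k\ge1$.

The rounds before the first sampling step cost at most $6H$. The regret of the others is $\mathbb E\sum_t\sum_px_t(p)\Delta_p$, to which the failure event contributes at most $1$. We bound the double sum on the good event.

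During sampling, auctions with $\Delta_p\le\delta$ contribute at most $T\delta$. Any other auction contributes at most

$$\Delta_p\,\ell\sum_{k:\,2^k\le10/\Delta_p}4^k\le\frac{134\,\ell}{\Delta_p}.$$

The $k$th switch uses only auctions in $A_k$, and $|A_{k+1}|\ge N(2^{-k})$. The switches therefore contribute at most

$$\sum_k10\cdot2^{-k}d_k\le160H+10+30\tau+30\tau\Lambda.$$

Adding these terms and using $1\le\tau\le H$ gives (5). □

For one buyer with a private discount factor and $K$ prices, the incentive cost in (5) is $O(\tau\log 2K)$. The corresponding term of Mohri and Muñoz Medina (2015) is $O(K\tau\log(\tau/\epsilon))$. Our bound uses one report, but does not require the buyer ever to stop optimizing.

## 6 Continuous pricing strategy

Let $n=1$ and allow all prices in $[0,1]$. The revenue curve $f(p)=p\,\mathcal D(v\ge p)$ is upper semicontinuous, so it has a maximizer $p^*$. It has a *quadratic peak* if there are constants $C_1,C_2>0$ with

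$$C_1(p-p^*)^2\le f(p^*)-f(p)\le C_2(p-p^*)^2\qquad\text{for all }p\in[0,1].$$

This is the condition that Kleinberg and Leighton (2003) and Mohri and Muñoz Medina (2015) derive from their smoothness assumption.

We divide $[0,1]$ into $K$ equal cells. We run B-Elim on the $K$ auctions that post a uniformly random price from one cell.

**Theorem 3.** *In either case of Section 3.2, this algorithm is truthful on $\Gamma$. Against every surplus-maximizing strategy of the buyer, its regret with respect to the best price in $[0,1]$ is:*

*(a) $O(T^{2/3}\log^{1/3}T+H)$ for every $\mathcal D$, if $K=\lceil(T/\log T)^{1/3}\rceil$;*

*(b) $O(\sqrt{T\log T}+H)$ when $f$ has a quadratic peak, if $K=\lceil(T/\log T)^{1/4}\rceil$.*

*Here $H=2\tau$ in the report case and $H=\sum_{\gamma\in\Gamma}T_\gamma$ in the plain case. The constant in (b) depends only on $C_1$ and $C_2$.*

*Proof.* Truthfulness is part of Theorem 2. If $\mathbb E[v]=0$, the benchmark is zero and the bounds are trivial. Otherwise, by (2) and (4), every optimal strategy almost surely makes the correct report, if asked, and has $L_t=0$ for all $t$. Outside the opening, whose revenue our analysis does not use, the price equals the valuation with probability zero. So the buyer is almost surely truthful in those rounds, and (5) applies.

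For $p\le p^*$ we have $f(p)\ge f(p^*)-(p^*-p)$. Fix $\delta\in(0,1)$. If $p^*\le\delta$, every cell has gap at most $\delta$. Otherwise, this is true of every cell inside $[p^*-\delta,p^*]$. In both cases,

$$N(\delta)\ge\max\{1,\delta K-2\}\ge\delta K/3.$$

Consequently $\Lambda\le\sum_k2^{-k}\log(3\cdot2^k)=\log12$, and the last two terms of (5) are $O(H)$.

The same inequality for $f$ shows that the best cell has mean revenue at least $f(p^*)-2/K$. With $\delta=1/K$, the total regret is $O(K^2\log T+T/K+H)$. This gives (a).

For (b), a cell containing $p^*$ has mean revenue at least $f(p^*)-C_2/K^2$. A cell $j\ge1$ places from it has gap at least $(C_1(j-1)^2-C_2)/K^2$. With $\delta=K^{-2}$,

$$\sum_{p:\,\Delta_p>\delta}\frac1{\Delta_p}\le K^2\Big(1+\sum_{j\ge1}\frac2{\max\{1,\,C_1(j-1)^2-C_2\}}\Big)=O(K^2).$$

The total regret is $O(K^2\log T+T/K^2+H)$, which gives (b). □

A correct report of $\gamma$ reveals nothing about $\mathcal D$. The lower bounds of Kleinberg and Leighton (2003) therefore apply to all truthful algorithms, and the first terms in Theorem 3 are optimal among them up to the logarithmic factors shown. We now turn to the second term.

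## 7 Lower bounds

We continue with one buyer and prices in $[0,1]$. Call a plain algorithm *$\epsilon$-truthful on $\Gamma$* if the following holds for every $\mathcal D$, every $\gamma\in\Gamma$, every history and every current valuation: one lie at round $t$, followed by truthful play, gains at most $\gamma^{t-1}\epsilon$ over truthful play. Unlike in the definition of an $\epsilon$-strategic buyer, the gain is measured in the units of the current round. A truthful algorithm is $0$-truthful.

Let $\mathcal D_0$ be uniform on $[0,1]$, and let $\mathcal D_1$ have density $2(1-v)$. Both revenue curves have a quadratic peak.

**Theorem 4.** *There is a universal constant $c_0>0$ with the following property. Let $R$ be the larger of the regrets of a plain algorithm against truthful buyers with distributions $\mathcal D_0$ and $\mathcal D_1$.*

*(a) If the algorithm is truthful on $\Gamma$, then $R\ge c_0\min\{T,H(\Gamma)\}$. In particular, $R\ge c_0T$ if $\Gamma$ is infinite.*

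*(b) If it is $\epsilon$-truthful on $(0,\gamma_0]$, with $2\le\tau\le T$ and $0<\epsilon\le10^{-5}$, then $R\ge c_0\min\{T,\tau\log(1/\epsilon)\}$.*

The proof is in Appendix B. It shows that truthfulness forces the generating function of the seller's reaction to vanish at every $\gamma\in\Gamma$, and that each such zero has a cost of order $T_\gamma$.

Part (a) shows that the term $H$ in Theorem 3 is optimal in the plain case. It is also optimal in the report case, because fixing the report $\gamma_0$ leaves a plain algorithm truthful on $\{\gamma_0\}$. Nor can the report be replaced by a rounded value of $\gamma$: infinitely many discount factors would share a message, and the regret after that message would be linear.

Part (b) shows that the delays used in earlier work have the right order. Replace each switch of B-Elim by $\lceil\tau\log(\tau/\epsilon)\rceil$ further draws from $q_k$, whose feedback is ignored. An action then has no effect for that many rounds, so the algorithm is $\epsilon$-truthful on $(0,\gamma_0]$ without reports. The proof of Theorem 2 bounds the added regret by $O(\tau\log(\tau/\epsilon))$. This matches (b) when, in addition, $\epsilon\le1/\tau$. With one report, $\epsilon$ can be taken to zero while the cost falls to $O(\tau)$.

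## 8 Conclusion

For geometrically discounting buyers with i.i.d. valuations, learning is compatible with exact truthfulness. Given a bound on the discount factors and one report per buyer, any algorithm over a finite set of standard auctions can be made truthful at an additive cost. For posted prices, the optimal cost is of the order of the horizon $\tau$. Without the report, it is the sum of all the horizons that the seller considers possible, capped at $T$.

We do not know whether the linear dependence on the number of buyers is necessary. It is also open how far these results extend to valuations that evolve over time, where a buyer's current valuation tells him which future prices matter most.

## References

Abernethy, J., R. Cummings, B. Kumar, S. Taggart, and J. Morgenstern (2019). Learning auctions with robust incentive guarantees. In *Proceedings of NeurIPS*.

Amin, K., A. Rostamizadeh, and U. Syed (2013). Learning prices for repeated auctions with strategic buyers. In *Proceedings of NIPS*.

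Borwein, P. and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.

Brier, G. W. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review 78*.

Drutsa, A. (2017). Horizon-independent optimal pricing in repeated auctions with truthful and strategic buyers. In *Proceedings of WWW*.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

Even-Dar, E., S. Mannor, and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research 7*.

Frankel, A. (2016). Discounted quotas. *Journal of Economic Theory 166*.

Haghtalab, N., T. Lykouris, S. Nietert, and A. Wei (2022). Learning in Stackelberg games with non-myopic agents. In *Proceedings of EC*. arXiv:2208.09407.

Huh, J. S. and K. Kandasamy (2024). Nash incentive-compatible online mechanism learning via weakly differentially private online learning. In *Proceedings of ICML*. arXiv:2407.04898.

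Jackson, M. O. and H. F. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. *Econometrica 75*.

Joulani, P., A. György, and C. Szepesvári (2013). Online learning under delayed feedback. In *Proceedings of ICML*.

Kleinberg, R. D. and F. T. Leighton (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *Proceedings of FOCS*.

Liu, J., Z. Huang, and X. Wang (2018). Learning optimal reserve price against non-myopic bidders. In *Proceedings of NeurIPS*.

Mohri, M. and A. Muñoz Medina (2014). Optimal regret minimization in posted-price auctions with strategic buyers. In *Proceedings of NIPS*.

Mohri, M. and A. Muñoz Medina (2015). Revenue optimization against strategic buyers. In *Proceedings of NIPS*.

Qiu, L. and E. J. Davison (1993). Performance limitations of non-minimum phase systems in the servomechanism problem. *Automatica 29*.

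Zuo, S. (2026). The power of menus in dynamic pricing: Optimal regret and equivalence results. arXiv:2604.24093.

## A Proof of Lemma 2

For $\zeta\in(0,1)$, let $b_\zeta(w)=(w-\zeta)/(1-\zeta w)$, and let $B=\prod_{\zeta\in Z}b_\zeta$. A direct computation gives

$$|b_\zeta(w)|^2=1+\frac{(|w|^2-1)(1-\zeta^2)}{|1-\zeta w|^2}.\tag{6}$$

In particular, $|B|=1$ on the unit circle.

Let $V$ be the real span of the sequences $j\mapsto\frac{\partial^a}{\partial\zeta^a}\zeta^j$, $j\ge0$, where $\zeta\in Z$ and $a$ is less than the multiplicity of $\zeta$. A polynomial with coefficients $\sigma_j$ vanishes on $Z$ exactly when $\sum_j\sigma_jh_j=0$ for all $h\in V$.

**Proposition 2.** *Under the hypotheses of Lemma 2, every $h\in V$ satisfies*

$$\sum_{j\ge d}|h_j|\le e^{-\lambda}\sum_{j<d}|h_j|.$$

*Proof.* The spanning sequences have generating functions $a!\,w^a/(1-\zeta w)^{a+1}$. Hence

$$F(w)=\sum_jh_jw^j=\frac{P(w)}{\prod_{\zeta\in Z}(1-\zeta w)},\qquad\deg P<|Z|.$$

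The function $F/B=P/\prod_{\zeta\in Z}(w-\zeta)$ is holomorphic for $|w|\ge1$ and tends to zero at infinity. On the unit circle, its modulus is at most $\|h\|_1$. By the maximum principle, $|F(w)|\le\|h\|_1|B(w)|$ for $|w|\ge1$, away from the poles.

Let $w_0=1+1/(2\tau)$, and consider the two rays $w=w_0+se^{\pm i\pi/4}$, $s\ge0$. For $\zeta\le\gamma_0$ we have $1-\zeta w_0\ge(1-\zeta)/2$. Thus the pole $1/\zeta$ lies on the real axis to the right of $w_0$, at distance $(1/\zeta-w_0)/\sqrt2$ from the rays. On the rays, therefore, $|1-\zeta w|^2\ge(1-\zeta)^2/8$. By (6) and Bernoulli's inequality,

$$|b_\zeta(w)|^2\le1+16T_\zeta(|w|^2-1)\le|w|^{32T_\zeta}.$$

With $\kappa=16H(Z)$, it follows that $|F(w)|\le\|h\|_1|w|^\kappa$ on the rays.

Apply Cauchy's formula for $h_j$ on a large disc from which the sector between the rays, containing all the poles, has been removed. The contribution of the circular arc tends to zero because $F$ vanishes at infinity. On the rays, $|w|\ge w_0+s/\sqrt2$. For $j>\kappa$ we obtain

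$$|h_j|\le\frac{\|h\|_1}\pi\int_0^\infty\Big(w_0+\frac s{\sqrt2}\Big)^{\kappa-j-1}ds=\frac{\sqrt2}\pi\,\|h\|_1\,\frac{w_0^{-(j-\kappa)}}{j-\kappa}.$$

Now $d-\kappa\ge3\tau\lambda$. Also $w_0/(w_0-1)=2\tau+1\le3\tau$, and hence $\log w_0\ge(w_0-1)/w_0\ge1/(3\tau)$. Summing over $j\ge d$ gives

$$\sum_{j\ge d}|h_j|\le\frac{\sqrt2}\pi\,\|h\|_1\,\frac{e^{-\lambda}}{3\tau\lambda}\cdot3\tau\le\frac{e^{-\lambda}}2\,\|h\|_1.$$

Splitting $\|h\|_1$ at $d$ and rearranging proves the claim. □

*Proof of Lemma 2.* If $M\le d$, take $\sigma=0$. Otherwise, Proposition 2 shows that

$$(h_0,\dots,h_{d-1})\longmapsto-\sum_{d\le j<M}h_j,\qquad h\in V,$$

is a well-defined linear functional of norm at most $e^{-\lambda}$ on a subspace of $(\mathbb R^d,\|\cdot\|_1)$. By the Hahn–Banach theorem, it extends to $\mathbb R^d$ with the same norm. Let $\sigma_0,\dots,\sigma_{d-1}\in[-e^{-\lambda},e^{-\lambda}]$ be the coefficients of the extension, and put $\sigma_j=1$ for $d\le j<M$. Then $\sum_{j<M}\sigma_jh_j=0$ for all $h\in V$. □

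## B Proof of Theorem 4

Let $\mathbb H^2$ be the space of power series with square-summable coefficients, and let $\|\cdot\|$ be the Euclidean norm of the coefficients. We use three standard facts (Duren, 1970). For $G\in\mathbb H^2$:

- $|G(r)|\le\|G\|/\sqrt{1-r^2}$ for $0\le r<1$.
- $\|\varphi G\|\le\|G\|\sup|\varphi|$ for every bounded holomorphic function $\varphi$ on the unit disc.
- If $G$ vanishes on a finite set $Z\subset(0,1)$ and $B=\prod_{\zeta\in Z}b_\zeta$, then $G/B\in\mathbb H^2$ and $\|G/B\|=\|G\|$.

Throughout, $c=7/72$ and $U(z)=\sum_{j<T}z^j$.

**Proposition 3.** *If a plain algorithm is $\epsilon$-truthful on $\Gamma$, there is a polynomial $Y$ of degree less than $T$ such that $\|Y\|^2\le8R$ and*

$$|cU(\gamma)-Y(\gamma)|\le\epsilon T_\gamma\qquad\text{for all }\gamma\in\Gamma.$$

*Proof.* Describe the algorithm by the conditional law of each price given the earlier prices and actions. Let $\mathbb E_0$ and $\mathbb E_1$ refer to truthful play under $\mathcal D_0$ and $\mathcal D_1$. Under $\mathcal D_0$, the expected surplus at price $p$ is $S(p)=(1-p)^2/2$. This function is $1$-Lipschitz, and $S(1/3)-S(1/2)=c$. Define

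$$\eta_t=c-\mathbb E_1S(p_t)+\mathbb E_0S(p_t),\qquad Y(z)=\sum_{t=1}^T\eta_tz^{t-1}.$$

Then $\eta_t^2\le2\,\mathbb E_1(p_t-1/3)^2+2\,\mathbb E_0(p_t-1/2)^2$. The gap of price $p$ is $(p-1/2)^2$ under $\mathcal D_0$. Under $\mathcal D_1$ it is $(p-1/3)^2(4/3-p)\ge(p-1/3)^2/3$. Hence $\|Y\|^2\le8R$.

Fix $\gamma\in\Gamma$. For a history $h$ of $t-1$ prices and actions, let $W_t(h)$ be the expectation of $\sum_{s\ge t}\gamma^{s-t}S(p_s)$ when play continues truthfully under $\mathcal D_0$. Put $W_{T+1}=0$. For a price $p\in(0,1)$, apply $\epsilon$-truthfulness under $\mathcal D_0$ to valuations approaching $p$ from either side. This gives

$$\gamma\,\big|W_{t+1}(h,p,1)-W_{t+1}(h,p,0)\big|\le\epsilon.$$

At prices $0$ and $1$, the two distributions produce the same action almost surely. Drawing the current action under $\mathcal D_1$ instead of $\mathcal D_0$ thus changes the expected continuation term by at most $\epsilon$:

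$$\big|W_t(h)-\mathbb E_1[S(p_t)+\gamma W_{t+1}\mid h]\big|\le\epsilon.$$

Multiply by $\gamma^{t-1}$, take expectations under $\mathbb E_1$, and sum over $t$. The terms in $W$ telescope, leaving

$$\Big|W_1-\sum_t\gamma^{t-1}\mathbb E_1S(p_t)\Big|\le\epsilon T_\gamma.$$

Since $W_1=\sum_t\gamma^{t-1}\mathbb E_0S(p_t)$, this is the claim. □

**Proposition 4.** *Let $Z\subset(0,1)$ be a nonempty finite set with $T_\zeta\le T$ for all $\zeta\in Z$. If $Y\in\mathbb H^2$ agrees with $cU$ on $Z$, then*

$$\|Y\|\ge\frac c4\sqrt{\min\{T,H(Z)\}}.$$

*Proof.* Let $L=\min\{T,H(Z)\}$. Suppose first that $T_\zeta\ge L/3$ for some $\zeta\in Z$. Since $\zeta^T\le1/e$,

$$\|Y\|\ge cU(\zeta)\sqrt{1-\zeta^2}\ge c(1-1/e)\sqrt{T_\zeta}\ge\frac c4\sqrt L.$$

Otherwise, $r=1-3/L$ exceeds every $\zeta\in Z$, and

$$0<b_\zeta(r)=1-\frac{(1-r)(1+\zeta)}{1-\zeta r}\le1-(1-r)T_\zeta.$$

Thus $B(r)\le e^{-3}$. Also $r^T\le e^{-3}$. Let $\nu=1/(1-r^2)\ge L/6$, and consider

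$$\Psi(z)=\frac{c(1-z^T)-(1-z)Y(z)}{1-rz}.$$

This function vanishes on $Z$. Since $|1-z|\le2|1-rz|$ on the unit disc, we have $\|\Psi\|\le2c\sqrt\nu+2\|Y\|$. Evaluating $\Psi/B$ at $r$ gives

$$|\Psi(r)|\le e^{-3}\sqrt\nu\,\big(2c\sqrt\nu+2\|Y\|\big).$$

On the other hand, the definition of $\Psi$ gives

$$|\Psi(r)|\ge c(1-r^T)\nu-|Y(r)|\ge c(1-e^{-3})\nu-\sqrt\nu\,\|Y\|.$$

Together these imply

$$\|Y\|\ge\frac{1-3e^{-3}}{1+2e^{-3}}\,c\sqrt\nu\ge\frac34\,c\sqrt{L/6}\ge\frac c4\sqrt L.\qquad□$$

*Proof of Theorem 4(a).* Take $Y$ from Proposition 3 with $\epsilon=0$. Suppose some $\gamma\in\Gamma$ has $T_\gamma>T$. Since $\deg Y<T$, the Cauchy–Schwarz inequality gives $cU(\gamma)\le\|Y\|\sqrt{U(\gamma)}$. Hence $8R\ge c^2U(\gamma)\ge c^2T/2$.

Otherwise, apply Proposition 4 to the finite subsets of $\Gamma$. This yields $8R\ge c^2\min\{T,H(\Gamma)\}/16$. Finally, $H(\Gamma)=\infty$ for infinite $\Gamma$, because every $T_\gamma$ exceeds $1$. □

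*Proof of Theorem 4(b).* Let $J=\lfloor\log(1/\epsilon)/(2\log22)\rfloor\ge1$, and let $Z$ consist of the points

$$\zeta_j=1-\frac{1+j/J}{\tau},\qquad0\le j<J.$$

They lie in $(0,\gamma_0]$, and $H(Z)\ge J\tau/2$. Take $Y$ from Proposition 3 and put $\phi_j=cU(\zeta_j)-Y(\zeta_j)$, so that $|\phi_j|\le\epsilon\tau$. Define

$$G(z)=\sum_{j<J}\phi_j\,\frac{1-\zeta_j^2}{1-\zeta_jz}\prod_{l\ne j}\frac{b_{\zeta_l}(z)}{b_{\zeta_l}(\zeta_j)}.$$

Then $G(\zeta_j)=\phi_j$, so $Y+G$ agrees with $cU$ on $Z$.

We have $1-\zeta_j\zeta_l\le4/\tau$ for all $j$ and $l$. The factor $(1-\zeta_j^2)/(1-\zeta_jz)$ therefore has norm $\sqrt{1-\zeta_j^2}\le2/\sqrt\tau$, and $|b_{\zeta_l}(\zeta_j)|\ge|j-l|/(4J)$. Consequently,

$$\|G\|\le2\epsilon\sqrt\tau\sum_{j<J}\frac{(4J)^{J-1}}{j!\,(J-1-j)!}=2\epsilon\sqrt\tau\,\frac{(8J)^{J-1}}{(J-1)!}\le\epsilon\sqrt\tau\,22^J\le\sqrt{\epsilon\tau},$$

where we used $J^{J-1}/(J-1)!\le e^{J-1}$.

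Let $L=\min\{T,J\tau/2\}$. Since $L\ge\tau/2$ and $\epsilon\le10^{-5}$, we have $\|G\|\le c\sqrt L/8$. Proposition 4, applied to $Y+G$, gives $\|Y\|\ge c\sqrt L/8$. Thus $8R\ge c^2L/64$. As $J\ge\log(1/\epsilon)/(4\log22)$, the result follows. □
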